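# Short Proofs for Stochastic Dynamic Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse with facilitation and depression transmits some spikes of a train and drops others. For their threshold model of such a synapse, Maass and Zador stated that every pattern of releases (R) and failures (F) except RFRR can be made arbitrarily likely on every train of four spikes. They also stated that RFRR cannot be made likely when the first interspike interval exceeds the third, even with additional internal variables.

We give a short proof of this theorem that treats all patterns at once. It shows that a pattern of any length can be made arbitrarily likely on every train if it has no subsequence RFRR. Under the interval condition it bounds the probability of RFRR by 1/4. We also give short arguments for their other two conclusions: a convergent learning algorithm exists (for finite parameter ranges, in the noise-free limit), and static synapses cannot detect bursts (for a common response shape and sufficiently close delays).

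## 1 Introduction

Transmission at a synapse is unreliable, and its reliability depends on recent activity. Incoming spikes can raise the probability that a vesicle is released, and releases can lower it. [Maass and Zador, 1997], cited below as MZ, model these effects by two decaying variables with thresholds and ask which responses the synapse can produce.

We take their answer, MZ Theorem 2.2 together with its three-spike version MZ Theorem 2.1, as the main theorem. For three spikes MZ divide the plane of interspike intervals into regions for the eight patterns, using three critical interval lengths and two implicitly defined curves, and then move the boundaries. For four spikes they print no proof, and we know of no later one. The closest later papers, [Maass and Zador, 1998, 1999], use a different law for the release probability. Our proof in Section 2 needs no regions, curves or list of patterns, and it uses no earlier result. Sections 3 and 4 treat the two remaining theorems of MZ and are independent of Section 2.

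The model is as follows. Spikes arrive at integer times $1\le t_1<\dots<t_K\le T$, with intervals $I_k=t_{k+1}-t_k$. The response is a pattern $p\in\{R,F\}^K$. The facilitation variable $C$ and the depression variable $V$ start at $0$ and decay in each time step by factors $c,v\in(0,1)$. A spike adds $1$ to $C$ at once, and a release adds $1$ to $V$ one step later. So if the responses before spike $k$ agree with $p$, the values at that spike are

$$C_k=\sum_{j\le k}c^{\,t_k-t_j},\qquad V_k=\sum_{j<k,\ p_j=R}v^{\,t_k-t_j-1}.\tag{1}$$

Spike $k$ then causes a release with probability $f_kg_k$, where

$$f_k=\sigma\big(\alpha(C_k-\Theta_C)\big),\qquad g_k=\sigma\big(\beta(\Theta_V-V_k)\big).$$

Here $\alpha,\beta,\Theta_C,\Theta_V\ge0$, and $\sigma:\mathbb R\to[0,1]$ is nondecreasing with limits $0$ at $-\infty$ and $1$ at $+\infty$. The standard example is the logistic function $1/(1+e^{-y})$.

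The *extended model* has finitely many variables of each kind, each with its own parameters. There $f_k$ is the maximum of the facilitation factors and $g_k$ is the product of the depression factors.

We always evaluate (1) along the pattern $p$ under discussion, so these quantities are not random. In both models

$$\Pr[p]=\prod_{p_k=R}f_kg_k\ \prod_{p_k=F}(1-f_kg_k).\tag{2}$$

Parameters $c,\Theta_C,v,\Theta_V$ *realize* $p$ on a given train if $\Pr[p]\to1$ as $\alpha,\beta\to\infty$.

## 2 The Realizable Release Patterns

We say that $p$ *contains* RFRR if four of its positions, in increasing order but not necessarily adjacent, spell RFRR.

**Theorem 2.1**

*(a) A pattern $p\in\{R,F\}^K$ that does not contain RFRR can be realized on every train of $K$ spikes. This covers all patterns of length 3, and all patterns of length 4 other than RFRR.*

*(b) On a train of four spikes with $I_1\ge I_3$, we have $\Pr[RFRR]\le1/4$ for all parameter values, also in the extended model.*

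*Proof of (a).* At $c=v=1$ the sums (1) are counters: $C_k=k$, and $V_k$ is the number of releases before spike $k$. By continuity we can therefore fix $c=v<1$ so close to $1$ that

$$C_1<\dots<C_K,\qquad\text{and}\qquad V_l<V_k\ \text{ whenever } l<k \text{ and } p_l=R.\tag{3}$$

If $p$ has no R, any $\Theta_C>C_K$ works. Otherwise let $a$ be the position of the first R, and put $\Theta_C$ strictly between $C_{a-1}$ and $C_a$, where $C_0=0$. Then $f_k\to0$ for $k<a$ and $f_k\to1$ for $k\ge a$.

We claim that $V_l<V_k$ for every release $l$ and every failure $k>a$. If $l<k$, this is (3). If $k<l$, no release $m$ lies between them, since $a,k,m,l$ would spell RFRR. So $V$ only decays from spike $k$ to spike $l$, and $V_k>0$ because of the release at $a$. Thus $V_l=v^{\,t_l-t_k}V_k<V_k$.

By the claim, some $\Theta_V$ lies strictly above $V$ at all releases and strictly below $V$ at all failures after $a$. With this choice every factor of (2) tends to $1$. ■

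*Proof of (b).* Along RFRR, each facilitation variable and each depression variable satisfies

$$C_1=1\le C_2,\qquad V_4\ge v^{I_3-1}\ge v^{I_1-1}=V_2 .$$

Hence $f_1\le f_2$ and $g_4\le g_2$, also after taking maxima and products. Keeping three factors of (2) gives

$$\Pr[RFRR]\le f_1g_4(1-f_2g_2)\le f_2g_2(1-f_2g_2)\le\tfrac14 .\qquad■$$

This completes the proof of MZ Theorems 2.1 and 2.2. The next two remarks only show that our statement is sharp.

**Remark 2.2** Part (a) holds for no other pattern. Suppose that positions $a<k<m<l$ of $p$ spell RFRR. Put $d=l-k$, and take $I_j=d$ for $j<k$ and $I_j=1$ for $j\ge k$. By (1), $C_a\le C_k$ and $V_k\le v^{d-1}/(1-v^d)$. The release at $m$ then gives

$$V_l\ge v^dV_k+v^{d-1}\ge V_k.$$

As in (b), $\Pr[p]\le f_ag_l(1-f_kg_k)\le1/4$ on this train, also in the extended model.

**Remark 2.3** The constant in (b) cannot be lowered. Take the logistic $\sigma$, intervals $(2,1,1)$, thresholds $\Theta_C=1$ and $\Theta_V=4$, and $\alpha=c^{-3/2}$. As $c\to0$ and $\beta\to\infty$, all $g_k\to1$ and $(f_1,f_2,f_3,f_4)\to(\frac12,\frac12,1,1)$. Hence $\Pr[RFRR]\to1/4$.

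## 3 Learning Prescribed Responses

MZ Theorem 3.1 asserts the convergence of an on-line algorithm SL for trains of three spikes. Each parameter has a finite range, which we read as a finite set, and each rule of SL involves at most two parameters. MZ do not give the rules, so we cannot prove anything about SL itself. We prove that an algorithm with the stated properties exists.

We work in the noise-free limit, in which each release probability is replaced by its limit as $\alpha,\beta\to\infty$. (With the logistic $\sigma$ and fixed finite $\alpha,\beta$, errors would almost surely never stop.)

**Theorem 3.1** *Let $c,\Theta_C,v,\Theta_V$ range over finite sets, with $N$ combinations in all. Let $S$ be a finite set of examples, each a spike train with a target pattern, and suppose that one combination realizes them all. In the noise-free limit there is an on-line algorithm, with rules involving at most two parameters each, that adjusts the parameters after each error and makes at most $N-1$ adjustments. This holds for any allowed initial values and any sequence of examples from $S$. If each example recurs infinitely often, the final parameters almost surely realize all of $S$.*

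*Proof.* We use identification by enumeration [Gold, 1967]. Order each range cyclically and treat the parameters as the wheels of an odometer:

- After an error, advance $c$.
- When $c$ wraps around, advance $\Theta_C$.
- When $\Theta_C$ wraps around, advance $v$.
- When $v$ wraps around, advance $\Theta_V$.

From any start, $N-1$ adjustments would visit all $N$ combinations. A combination that realizes $S$ makes no errors and is never left, which gives the bound. Any other combination errs with a fixed positive probability on some example, so it is almost surely left if that example keeps recurring. ■

This is exhaustive search, and we make no claim about its speed compared with SL.

## 4 On Burst Detection by a Single Neuron

A neuron receives spikes from $n\ge2$ inputs during the window $\{1,\dots,T\}$, where $T\ge2$. A spike at time $s$ that is transmitted by synapse $i$ adds $w_i\,\varepsilon(t-s-d_i)$ to the potential at time $t$. The weights $w_i$ are real, the delays $d_i$ are nonnegative integers, and the common response shape $\varepsilon:\mathbb Z\to[0,\infty)$ is not identically zero. A static synapse transmits every spike, and a dynamic synapse transmits those that cause a release.

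The neuron fires if its potential ever reaches a threshold $\theta>0$. It *detects bursts* if it fires exactly when some input spikes at least twice in the window.

**Theorem 4.1** *In this model a neuron with dynamic synapses can detect bursts with arbitrarily small error probability. A neuron with static synapses cannot detect bursts, for any weights and threshold, if*

$$\max_i d_i-\min_i d_i<(n-1)(2T-1).\tag{4}$$

Delays of at most $LT$ satisfy (4) once $n\ge L+1$. This is the case of delays $O(T)$ in MZ Theorem 5.1. Remark 4.2 shows that a relation between $n$ and the delays is necessary.

The positive part below is the construction of MZ with explicit parameters. For the negative part, the idea of using two close delays and the smallest weight comes from [Maass and Zador, 1999]. As we recall that proof, it makes two responses coincide and assumes a spread of delays below $(n-1)T$. Our variant is of similar length, and its gain is the optimal range (4).

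*Proof.* For the positive part take $c=v=\frac12$, $\Theta_C=1+2^{-T}$ and $\Theta_V=1$. At a first spike $C_1=1<\Theta_C$. After a failure there, a second spike finds $C_2\ge1+2^{1-T}>\Theta_C$ and $V_2=0$. So with probability tending to $1$, a synapse releases at least once exactly when its input spikes at least twice. Take all weights equal to $1$, and let $\theta$ be a positive value of $\varepsilon$. The neuron then fires exactly when some release occurs.

For the negative part, (4) gives inputs $i\ne j$ with $0\le d_j-d_i\le2T-2$. Choose times $s,s'$ in the window with $s'-s=T-1-(d_j-d_i)$. Let input $i$ spike only at $s$ and input $j$ only at $s'$, with all others silent. Writing $u=t-s-d_i$, the potential is

$$w_i\,\varepsilon(u)+w_j\,\varepsilon(u-T+1)\ \ge\ \min(w_i,w_j)\,\big(\varepsilon(u)+\varepsilon(u-T+1)\big).$$

Up to a time shift, the right side is the potential produced when the weaker of the two inputs spikes alone, at times $1$ and $T$. A neuron that fires on that burst therefore also fires on our input, which has no burst. ■

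**Remark 4.2** The bound (4) is sharp. Let $\varepsilon$ be the indicator of $\{0,\dots,T-1\}$, and take $w_i=1$, $\theta=2$ and $d_i=(i-1)(2T-1)$. Two responses to the same input always overlap, and responses to different inputs never do. So this static neuron detects bursts, with equality in place of (4).

## 5 Conclusions

The main theorem of MZ rests on two observations. When decay is slow, the internal variables almost count spikes and releases, and two thresholds then select any pattern that avoids RFRR. For RFRR with $I_1\ge I_3$, the second spike is at least as facilitated as the first and at most as depressed as the fourth. It therefore cannot fail reliably while both of them succeed.
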